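# Infinite Divisibility and Self-Decomposability of Gamma Tilted Stable Distributions

Claude

*Autonomous unpublished manuscript*

The gamma tilted stable (GTS) distribution has density proportional to $x^{\nu}e^{-\lambda x}f_\alpha(x)$, where $f_\alpha$ is the positive stable density, $\alpha\in(0,1)$, $\lambda>0$ and $\nu\in\mathbb R$. Barndorff-Nielsen and Shephard conjectured in 2001 that all these distributions are infinitely divisible and self-decomposable. We disprove both parts of the conjecture and find the sharp thresholds. A GTS distribution is infinitely divisible if and only if the Laplace transform of $x^\nu f_\alpha(x)$ has no zero in the open right half-plane. This holds for all $\nu$ if and only if $\alpha\le 2/3$, and for all $\alpha$ if and only if $\nu\le3$. Self-decomposability holds for all $\lambda$ if and only if $\alpha\le1/2$ or $\nu\le1$. For the remaining infinitely divisible members, we compute the Lévy measure and show that self-decomposability begins at a positive, finite value of $\lambda$.

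Additional Key Words and Phrases: modified stable distribution, Lévy measure, generalized gamma convolution, Mittag-Leffler function, Ornstein-Uhlenbeck process

## 1 INTRODUCTION

Positive stable distributions have infinite mean, so applications usually call for a tilted version. The weight $e^{-\lambda x}$ gives the **exponentially tilted stable (ETS)** distribution. The weight $x^\nu e^{-\lambda x}$ gives the **gamma tilted stable (GTS)** distribution, which Barndorff-Nielsen and Shephard [2001] proposed for stochastic volatility under the name *modified stable*. For stability index $\alpha=1/2$, the GTS family is the generalized inverse Gaussian (GIG) family.

Exact samplers are available from Devroye [2009] for ETS variables, from Favaro et al. [2015] for GTS variables, and from Qu et al. [2021] for both. Qu et al. name GTS-driven processes as the next application. This raises a question of existence. A subordinator with a prescribed law at time one exists only if the law is **infinitely divisible (ID)**. A stationary Ornstein-Uhlenbeck (OU) process with a prescribed marginal exists only if the marginal is **self-decomposable (SD)**. Exponential tilting preserves both properties, but a power weight need not. Barndorff-Nielsen and Shephard [2001] conjectured that every GTS distribution has both.

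For $\alpha=1/2$ this was known from Grosswald [1976], Barndorff-Nielsen and Halgreen [1977] and Halgreen [1979]. The main general tool is Bondesson's [1992] class of **hyperbolically completely monotone (HCM)** densities. It is closed under gamma tilting, and its members are **generalized gamma convolutions (GGC)** and hence SD. Bosch and Simon [2016] proved that $f_\alpha$ is HCM if and only if $\alpha\le1/2$. Their theorem confirms the conjecture for $\alpha\le 1/2$ and shows that this route ends there. The recent results of Wang [2026] and Wang and Yin [2026] concern powers of the random variable, a different operation from weighting its density.

In this article we settle the conjecture. For $\alpha\in(0,1)$, $\lambda>0$ and $\nu\in\mathbb R$, we prove the following.

- A GTS distribution is ID if and only if the Laplace transform of $x^\nu f_\alpha(x)$ has no zero in the open right half-plane (Theorem 3.1).
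- It is ID if $\alpha\le2/3$ or $\nu\le1+2/\alpha$ (Theorem 4.1).
- For each $\alpha>2/3$ it is not ID when $\nu$ is large, and for each $\nu>3$ it is not ID when $\alpha$ is close to $1$ (Theorem 4.2).
- It is SD for every $\lambda$ if and only if $\alpha\le1/2$ or $\nu\le1$. In every other ID case, it is SD exactly when $\lambda\ge\lambda_c$, where $0<\lambda_c<\infty$ (Theorem 5.1).

Thus the two halves of the conjecture break down at different indices, $2/3$ and $1/2$. For $\alpha>2/3$, the boundary of the ID region is determined by the zero criterion, and we do not obtain it in closed form.

Section 2 collects known facts. Section 3 proves the criterion and computes the Lévy measure. Section 4 establishes the thresholds, and Section 5 treats self-decomposability. Section 6 gives a concrete counterexample and the consequences for GTS-driven processes, and Section 7 concludes.

## 2 PRELIMINARIES

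### 2.1 Stable and GTS Distributions

Let $S$ be positive stable, with $\mathbb E[e^{-sS}]=e^{-s^\alpha}$ and bounded density $f=f_\alpha$. Put
$$\rho=\frac{\alpha}{1-\alpha},\qquad \delta=(1-\alpha)\alpha^{\rho}=\max_{w>0}\,(w^\alpha-w).$$
We use two classical representations [Kanter 1975; Pollard 1946; Zolotarev 1986]:
$$xf(x)=\frac{\rho\,x^{-\rho}}{\pi}\int_0^\pi A(u)e^{-A(u)x^{-\rho}}\,du, \tag{1}$$
$$xf(x)=\frac{J(x^{-\alpha}e^{-i\pi\alpha})-J(x^{-\alpha}e^{i\pi\alpha})}{2\pi i},\qquad J(z)=\int_0^\infty e^{-v-zv^\alpha}dv. \tag{2}$$
Here $A(u)=[\sin^\alpha(\alpha u)\sin^{1-\alpha}((1-\alpha)u)/\sin u]^{1/(1-\alpha)}$ increases from $A(0+)=\delta$, and $J$ is entire. They give
$$\log f(x)\sim-\delta x^{-\rho}\quad(x\to0),\qquad f(x)=c_1x^{-1-\alpha}+(c_2+o(1))x^{-1-2\alpha}\quad(x\to\infty), \tag{3}$$
where $c_1>0$ and $c_2=-\Gamma(1+2\alpha)\sin(2\pi\alpha)/(2\pi)$.

The moments are $\mathbb E[S^{-z}]=\Gamma(1+z/\alpha)/\Gamma(1+z)$ for $z>-\alpha$. The Mittag-Leffler function $E_\alpha(z)=\sum_{n\ge0}z^n/\Gamma(1+n\alpha)$ satisfies
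$$E_\alpha(z)=\mathbb E\big[e^{zS^{-\alpha}}\big],\qquad \int_0^\infty e^{-sx}E_\alpha(zx^\alpha)\,dx=\frac{s^{\alpha-1}}{s^\alpha-z}. \tag{4}$$
The second identity holds for $s>|z|^{1/\alpha}$, and for all $s>0$ if $z\le 0$.

For $\nu\in\mathbb R$ and $\operatorname{Re}s>0$, define
$$L_\nu(s)=\int_0^\infty x^\nu e^{-sx}f(x)\,dx .$$
The GTS variable $G_{\alpha,\lambda,\nu}$ has density $x^\nu e^{-\lambda x}f(x)/L_\nu(\lambda)$ and Laplace transform $L_\nu(\lambda+s)/L_\nu(\lambda)$. The additional scale parameter of Barndorff-Nielsen and Shephard [2001] can be absorbed into $\lambda$ by rescaling the variable.

### 2.2 Classes of Infinitely Divisible Distributions

We write CM for completely monotone. The following facts will be used.

**(F1)** A law on $[0,\infty)$ with Laplace transform $\Phi$ is ID if and only if $-\Phi'/\Phi$ is CM. Suppose that $-\Phi'/\Phi$ is the Laplace transform of a continuous function $\ell\ge0$ on $(0,\infty)$. Then the law has no drift and has Lévy density $\ell(x)/x$. It is SD if and only if $\ell$ is nonincreasing, and a GGC if and only if $\ell$ is CM [Bondesson 1992; Sato 1999].

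**(F2)** A function $h$ is HCM if $h(bv)h(b/v)$ is CM in $v+1/v$ for each $b>0$. Products of HCM functions are HCM. Examples are $x^c$ for $c\in\mathbb R$, $(1+x)^{-c}$ for $c\ge0$, and $e^{-cx^\gamma}$ for $c\ge0$, $0<\gamma\le1$. An HCM probability density is a GGC [Bondesson 1992, Ch. 5].

**(F3)** The GGC class is closed under scaling, positive shifts, weak limits and tilting by $e^{-\lambda x}$ [Bondesson 1992]. It is also closed under products of independent variables [Bondesson 2015].

**(F4)** Let $\Sigma$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$, with $\operatorname{Im}\Sigma\le0$ in the upper half-plane. Such a function is called a Stieltjes function, and
$$\log\Sigma(\zeta)=c+\int_0^\infty\Big(\frac1{r+\zeta}-\frac1{r+1}\Big)\theta(r)\,dr$$
for some measurable $\theta$ with $0\le\theta\le1$ [Schilling et al. 2012, Chs. 6–7].

One range of parameters follows quickly from these results. The iteration in the next proof is the infinite beta product of Bosch and Simon [2016].

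**Proposition 2.1.** *If $\alpha\le1/2$ or $\nu\le1$, then $G_{\alpha,\lambda,\nu}$ is a GGC for every $\lambda>0$.*

Proof. If $\alpha\le1/2$, then $f$ is HCM [Bosch and Simon 2016] and (F2) applies. Let $\alpha>1/2$ and $\nu\le1$. Laplace transforms show that $xf(x)=c\int_0^x(x-y)^{-\alpha}f(y)\,dy$ with $c=\alpha/\Gamma(1-\alpha)$. Hence
$$x^\nu f(x)=c\int_0^\infty p_\nu(x/y)\,y^{\nu-\alpha}f(y)\,\frac{dy}{y},\qquad p_\nu(v)=v^{\nu-1}(v-1)^{-\alpha}\mathbf 1_{\{v>1\}}. \tag{5}$$
Since $\nu\le1$, the function $u\mapsto p_\nu(1+u)$ is HCM.

Suppose that $\nu<\alpha$. Let $T_\nu$ and $V_\nu$ have densities proportional to $x^\nu f(x)$ and $p_\nu$. Then $V_\nu$ is a GGC, and iterating (5) gives
$$T_\nu\overset{\mathcal D}=V_\nu V_{\nu-\alpha}\cdots V_{\nu-(n-1)\alpha}\,T_{\nu-n\alpha}$$
with independent factors. The moment formula gives $\mathbb E[T_{\nu-n\alpha}^{-2}]/\mathbb E[T_{\nu-n\alpha}^{-1}]^2\to1$, so the last factor, suitably rescaled, tends to $1$ in probability. By (F3), $T_\nu$ and its exponential tilts are GGCs.

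Suppose that $\alpha\le\nu\le1$. Then $\nu-\alpha<\alpha$, so $T_{\nu-\alpha}$ is a GGC. Replace $p_\nu(v)$ in (5) by $p_\nu(v)e^{-\varepsilon v}$, and multiply the result by $e^{-\lambda x}$. By (F2) and (F3), this is a multiple of a GGC density. It increases to $x^\nu e^{-\lambda x}f(x)$ as $\varepsilon\downarrow0$, and the GGC class is weakly closed. □

## 3 INFINITE DIVISIBILITY CRITERION FOR GTS DISTRIBUTION

The Laplace transform of an ID law has no zeros, but for general laws this is far from sufficient. Within the GTS family, zeros are the only obstruction.

**Theorem 3.1.** *Let $\alpha\in(0,1)$, $\lambda>0$ and $\nu\in\mathbb R$. Then $G_{\alpha,\lambda,\nu}$ is ID if and only if $L_\nu(s)\neq0$ for all $s$ with $\operatorname{Re}s>0$. In particular, infinite divisibility does not depend on $\lambda$.*

We first express $L_\nu$ through a fractional moment. This lets us count its zeros exactly, and we then bound the amount that each zero can subtract from the Lévy density. Zero counting was used for mixtures of gamma distributions by Kristiansen [1994].

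Let $\alpha>1/2$, so that $\rho>1$. The function
$$\chi(y)=\frac{\alpha\big((1+y)^{1/\alpha}-1\big)}{y}=\int_0^1(1+yv)^{1/\rho}\,dv$$
is a Bernstein function with $\chi(0)=1$. For each $\nu>0$, therefore, $\chi^{-\nu}$ is the Laplace transform of an ID variable $Y\ge0$. Since $\chi$ is analytic at $0$, all moments of $Y$ are finite, and
$$\mathbb E[Y]=\frac{\nu}{2\rho},\qquad \operatorname{Var}Y=\nu\Big(\frac1{3\rho}-\frac1{12\rho^2}\Big)\ge\frac{\nu}{4\rho}. \tag{6}$$
Being ID and nondegenerate, $Y$ is unbounded.

**Lemma 3.1.** *For $\alpha>1/2$, $\nu>0$ and $\operatorname{Re}s>0$,*
$$L_\nu(s)=\alpha^\nu s^{\alpha-\nu}e^{-s^\alpha}M(s^\alpha),\qquad M(t)=\mathbb E\big[(t+Y)^{\nu-1}\big]. \tag{7}$$

Proof. By analytic continuation we may take $s>0$. Put $t=s^\alpha$. For an integer $n\ge0$ and $0<\nu<n+1$, the gamma integral gives
$$M(t)=\frac1{\Gamma(n+1-\nu)}\int_0^\infty y^{n-\nu}(-\partial_y)^n\big[e^{-ty}\chi(y)^{-\nu}\big]dy. \tag{8}$$
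For $0<\nu<1$, it also gives
$$L_\nu(s)=\frac1{\Gamma(1-\nu)}\int_0^\infty u^{-\nu}\,\alpha(s+u)^{\alpha-1}e^{-(s+u)^\alpha}du .$$
Substitute $(s+u)^\alpha=t(1+y)$, that is, $u=sy\chi(y)/\alpha$. Comparison with (8) for $n=0$ proves (7) for $0<\nu<1$.

We have $\chi\ge1$, and every derivative of $\chi$ is bounded on $[0,\infty)$. So the right side of (8) is holomorphic in $\nu$ on $0<\operatorname{Re}\nu<n+1$. Since $L_\nu(s)$ is entire in $\nu$, the identity extends to all $\nu>0$. □

For $\nu>1$, write
$$\mu=\nu-1=2m+\beta,\qquad m\in\{0,1,2,\dots\},\quad -1<\beta\le1 .$$

**Lemma 3.2.** *Let $\alpha>1/2$ and $\nu>1$. On $\mathbb C\setminus(-\infty,0]$,*
$$M(t)=\prod_{j=1}^m(t-t_j)(t-\bar t_j)\,\exp\Big(\int_0^\infty\log(t+r)\,\eta(dr)\Big). \tag{9}$$
*Here $\operatorname{Im}t_j>0$, and $\eta$ is a measure of constant sign on $(0,\infty)$ with total mass $\beta$ and finite first moment. Moreover,*
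$$\int_0^\infty r\,\eta(dr)-2\sum_{j=1}^m\operatorname{Re}t_j=\mu\,\mathbb E[Y]. \tag{10}$$

Proof. If $\beta=1$, then $M$ is a monic polynomial of odd degree, with $M'>0$ on $\mathbb R$ and $M(0)>0$. It has a single real zero $-r_0<0$, which is simple. Then (9) holds with $\eta$ the unit mass at $r_0$.

Let $|\beta|<1$. The function $M$ extends continuously to the closed upper half-plane, where $M(t)\sim t^\mu$ uniformly as $|t|\to\infty$. It is positive on $[0,\infty)$, and for $r\ge0$,
$$M(-r)=a(r)+e^{i\pi\beta}b(r),\qquad a(r)=\mathbb E[(Y-r)_+^\mu]>0,\qquad b(r)=\mathbb E[(r-Y)_+^\mu].$$
Hence $M$ has no zero on the real line. The ratio $b/a$ is continuous and nondecreasing, vanishes at $0$, and grows faster than any power. Therefore $\pi^{-1}\arg M(-r)$ moves monotonically from $0$ to $\beta$. It equals $\eta((0,r])$ for an atomless measure $\eta$ of constant sign with finite first moment.

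Along the boundary of a large upper half-disc, the argument of $M$ increases by $\pi\mu-\pi\beta=2\pi m$. So $M$ has exactly $m$ zeros $t_1,\dots,t_m$ in the upper half-plane, counted with multiplicity.

Let $Q$ be the polynomial in (9), which is positive on $\mathbb R$. The functions $\log(M/Q)$ and $\int\log(t+r)\,\eta(dr)$ are holomorphic in the upper half-plane. Their imaginary parts are bounded and have the same boundary values, so the two functions differ by a constant. Letting $t\to+\infty$ shows that the constant is $0$. Reflection gives (9) in the lower half-plane.

In both cases $M(t)=t^\mu(1+\mu\mathbb E[Y]/t+o(1/t))$ as $t\to+\infty$. Comparing the coefficients of $1/t$ in (9) gives (10). □

**Lemma 3.3.** *Let $\alpha>1/2$, $z\neq0$ and $\alpha\pi/2\le|\arg z|\le\pi$. Put $h_z(x)=\alpha\operatorname{Re}E_\alpha(zx^\alpha)$ for $x>0$. Then $-3/2\le h_z\le1$, and $h_z'$ is bounded on $[1,\infty)$. If $\operatorname{Re}z<0$, then also*
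$$|h_z(x)|\le\alpha E_\alpha(x^\alpha\operatorname{Re}z),\qquad |h_z'(x)|\le\frac{|z|}{x|\operatorname{Re}z|}. \tag{11}$$

Proof. If $\operatorname{Re}z<0$, all the claims follow from the first formula in (4). Otherwise we may assume by symmetry that $\alpha\pi/2\le\arg z\le\pi/2$.

By (4), $h_z$ has Laplace transform $D'/(2D)$, where $D(s)=(s^\alpha-z)(s^\alpha-\bar z)$. The zeros of $D$ in the slit plane are $z^{1/\alpha}$ and its conjugate. On the upper side of the cut,
$$\operatorname{Im}D(re^{i\pi})=r^{2\alpha}\sin2\pi\alpha-2r^\alpha\sin(\pi\alpha)\operatorname{Re}z<0 .$$
Thus $\Theta(r)=\arg D(re^{i\pi})$ lies in $(-\pi,0)$, and $\Theta(0+)=0$. Folding the inversion contour onto the cut and integrating by parts gives
$$h_z(x)=\operatorname{Re}e^{xz^{1/\alpha}}+\frac1{2\pi}\int_0^\infty e^{-rx}\,d\Theta(r)=\operatorname{Re}e^{xz^{1/\alpha}}+\frac{x}{2\pi}\int_0^\infty e^{-rx}\Theta(r)\,dr .$$
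The first term lies in $[-1,1]$ because $\operatorname{Re}z^{1/\alpha}\le0$. The second lies in $(-1/2,0)$. Differentiation gives $|h_z'(x)|\le|z|^{1/\alpha}+1/x$. □

**Proposition 3.1.** *Let $\alpha>1/2$ and $\nu>1$, and suppose that $L_\nu$ has no zero in $\operatorname{Re}s>0$. Then $G_{\alpha,\lambda,\nu}$ is ID, with no drift and Lévy density $e^{-\lambda x}k(x)/x$, where*
$$k(x)=\frac{\alpha x^{-\alpha}}{\Gamma(1-\alpha)}+\kappa(x),\qquad \kappa(x)=\nu-\alpha-2\sum_{j=1}^m h_{t_j}(x)-\alpha\int_0^\infty E_\alpha(-rx^\alpha)\,\eta(dr). \tag{12}$$
*The function $\kappa$ is bounded, and $\kappa\ge(1-\alpha)(1+\beta)>0$.*

Proof. By (7), the hypothesis says that $\arg t_j\ge\alpha\pi/2$ for all $j$. So $\kappa$ is bounded by Lemma 3.3. Differentiating (7) and (9) logarithmically and applying (4), we get
$$-\frac{L_\nu'(s)}{L_\nu(s)}=\int_0^\infty e^{-sx}k(x)\,dx \tag{13}$$
for large $s$, and then for all $s>0$ by analyticity. By (F1), only the lower bound remains.

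Fix $x$ and put $\varphi(r)=\alpha(1-E_\alpha(-rx^\alpha))$. By (4), $\varphi$ is concave and increasing, with $\varphi(0)=0$. Since $\nu=2m+\beta+1$,
$$\kappa(x)=(1-\alpha)(1+\beta)+2\sum_{j=1}^m\big(1-h_{t_j}(x)\big)+\int_0^\infty\varphi\,d\eta. \tag{14}$$
If $\beta\ge0$, the last two terms are nonnegative.

Let $\beta<0$, so that $\eta=-|\eta|$. Put $a_j=\max(-\operatorname{Re}t_j,0)$ and $R=\int r\,|\eta|(dr)$. Lemma 3.3 gives $1-h_{t_j}(x)\ge\varphi(a_j)$, and (10) gives $2\sum_ja_j\ge R$. By subadditivity, concavity and Jensen's inequality, in that order,
$$2\sum_{j=1}^m\varphi(a_j)\ \ge\ 2\varphi(R/2)\ \ge\ |\beta|\,\varphi(R/|\beta|)\ \ge\ \int_0^\infty\varphi\,d|\eta| .$$
So the last two terms of (14) again have a nonnegative sum. □

Proof of Theorem 3.1. Sufficiency follows from Propositions 2.1 and 3.1. Conversely, suppose that $G_{\alpha,\lambda,\nu}$ is ID. By (F1), $-L_\nu'/L_\nu$ is the Laplace transform of a positive measure for $s>\lambda$. The abscissa of convergence of such a transform is a singular point [Widder 1941, Ch. II, Theorem 5b]. Since $-L_\nu'/L_\nu$ is analytic at every point of $(0,\infty)$, the abscissa is at most $0$. Hence $L_\nu'/L_\nu$ has no pole in $\operatorname{Re}s>0$. □

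## 4 SHARP THRESHOLDS FOR INFINITE DIVISIBILITY

We now locate the zeros, starting with the parameters for which there are none.

**Theorem 4.1.** *If $\alpha\le2/3$ or $\nu\le1+2/\alpha$, then $G_{\alpha,\lambda,\nu}$ is ID for every $\lambda>0$.*

For $1/2<\alpha\le 2/3$, we apply Bondesson's hyperbolic substitution to $|L_\nu(s)|^2$. Although $f$ is not HCM, the Jacobian supplies a factor $1/\cosh\tau$ that makes up for the defect. The next lemma measures this defect. It can also be read off from Fourati [2013, Proposition 8.1 and Remark 10.1], where the case $\alpha>1/2$ is stated without details. We use her boundary-value approach and give a full proof.

**Lemma 4.1.** *If $1/2<\alpha\le2/3$, there is a Stieltjes function $\Sigma$ such that*
$$f(x)=x^{-1-\rho/2}\,e^{-\delta x^{-\rho}}\,\Sigma(x^{-2})^{1/2}.$$

Proof. On $\mathbb C\setminus(-\infty,0]$, define
$$g(\xi)=\frac{e^{\delta\xi}}{2\pi i\,\xi}\Big[J(\xi^{1-\alpha}e^{-i\pi\alpha})-J(\xi^{1-\alpha}e^{i\pi\alpha})\Big].$$
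By (2), $xf(x)=\xi e^{-\delta\xi}g(\xi)$ for $\xi=x^{-\rho}$. We work in the closed upper half-plane, where $g(\xi)=O(|\xi|^{-\alpha})$ near $0$.

We first show that $g$ is bounded for $r=|\xi|\ge1$. On $0\le\arg\xi\le\pi/4$, formula (1) and $A\ge\delta$ give $|g(\xi)|\le g(\operatorname{Re}\xi)\le g(1/\sqrt2)$. In general, $|J(z)|\le J(-|z|)$ and
$$J(-r^{1-\alpha})=r\int_0^\infty e^{r(w^\alpha-w)}dw\le r\,e^{\delta(r-1)}J(-1).$$
So $|g(\xi)|\le Ce^{\delta(|\xi|+\operatorname{Re}\xi)}$. Thus $g$ is of exponential type and is bounded on $(-\infty,-1]$. The sector $\pi/4\le\arg\xi\le\pi$ has opening less than $\pi$, so the Phragmén-Lindelöf principle proves the claim.

On the cut,
$$g(re^{i\pi})=\frac{e^{-\delta r}}{2\pi i\,r}\big[J(-|z|)-J(z)\big],\qquad z=r^{1-\alpha}e^{-i(2\alpha-1)\pi}.$$
The bracket has positive real part, since $|J(z)|<J(-|z|)$. The identity $J(z)=\mathbb E[(1+z^{1/\alpha}S)^{-1}]$ holds for $z>0$, and hence for $|\arg z|<\alpha\pi$. Our $z$ has argument in $(-\alpha\pi,0)$, so $\operatorname{Im}J(z)>0$ and the bracket has negative imaginary part. Therefore
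$$-\pi<\arg g(re^{i\pi})<-\pi/2 .$$

In particular, $\operatorname{Im}g\le0$ on $\mathbb R\setminus\{0\}$. Since $g$ is bounded at infinity and $\alpha<1$, the Phragmén-Lindelöf principle gives $\operatorname{Im}g<0$ in the open upper half-plane. So $\arg g$ is a bounded harmonic function there, and its boundary values give
$$-\arg\xi\le\arg g(\xi)\le-\tfrac12\arg\xi .$$
It follows that $\arg(\xi g(\xi)^2)\in[-\pi,0]$. Because $\rho\le2$, the map $\zeta\mapsto\xi=\zeta^{\rho/2}$ sends the upper half-plane into itself. Hence $\Sigma(\zeta)=\xi g(\xi)^2$ is the required Stieltjes function. □

**Lemma 4.2.** *If $1/2<\alpha\le2/3$ and $a>0$, there is a CM function $F_a$ such that*
$$\frac{f(ae^\tau)f(ae^{-\tau})}{\cosh\tau}=F_a(\sinh^2\tau),\qquad\tau\in\mathbb R .$$

Proof. Put $b=a^{-2}$, $v=e^{2\tau}$ and $w=v+1/v=2+4\sinh^2\tau$. By Lemma 4.1, the left side equals
$$2a^{-2-\rho}\,e^{-\delta(bv)^{\rho/2}-\delta(b/v)^{\rho/2}}\,H(w)^{1/2},\qquad H(w)=\frac{\Sigma(bv)\Sigma(b/v)}{w+2}.$$
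The exponential factor is CM in $w$ by (F2), since $\rho/2\le1$. Next, let
$$P(r,w)=\frac1{r+bv}+\frac1{r+b/v}=\frac{2r+bw}{r^2+b^2+rbw}.$$
Then $\int_0^bP(r,w)\,dr=\log(w+2)$, so (F4) gives
$$-\frac{d}{dw}\log H(w)=\int_0^\infty\big(\theta(r)-\mathbf 1_{\{r<b\}}\big)\frac{b\,(r^2-b^2)}{(r^2+b^2+rbw)^2}\,dr .$$
Since $0\le\theta\le1$, the product $(\theta(r)-\mathbf 1_{\{r<b\}})(r^2-b^2)$ is nonnegative. The integral is therefore CM in $w$, and so is $H^{1/2}$. □

Proof of Theorem 4.1. By Proposition 2.1, we may assume that $\alpha>1/2$ and $\nu>1$. By Theorem 3.1, it suffices to show that $L_\nu(s)\ne0$ for $s=\sigma+i\omega$ with $\sigma>0$ and $\omega\ge0$.

Let $\alpha\le2/3$. In
$$|L_\nu(s)|^2=\iint(xx')^\nu f(x)f(x')e^{-sx-\bar sx'}dx\,dx',$$
substitute $x=ae^\tau$ and $x'=ae^{-\tau}$, and then $y=\sinh\tau$. This gives
$$|L_\nu(s)|^2=2\int_0^\infty a^{2\nu+1}\int_{\mathbb R}F_a(y^2)\,e^{-2a\sigma\sqrt{1+y^2}}\,e^{-2ia\omega y}\,dy\,da .$$
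By Lemma 4.2, $F_a(y^2)e^{-2a\sigma\sqrt{1+y^2}}$ is positive, integrable in $y$, and CM in $y^2$. By Bernstein's theorem it is a mixture of the Gaussians $e^{-uy^2}$, $u>0$. Its Fourier transform is then strictly positive, so $|L_\nu(s)|^2>0$.

Now let $\nu\le1+2/\alpha$ and put $t=s^\alpha$. The argument of $(t+Y)^\mu$ lies in $[0,\mu\arg t]$, and $\mu\arg t<\mu\alpha\pi/2\le\pi$. All values of $(t+Y)^\mu$ therefore lie in one open half-plane bounded by a line through $0$. Hence $M(t)\neq0$, and (7) finishes the proof. □

The constant $2/3$ is optimal, and so is the value $3=\inf_\alpha(1+2/\alpha)$.

**Theorem 4.2.** *(i) For each $\alpha\in(2/3,1)$ there is $\nu_0$ such that $G_{\alpha,\lambda,\nu}$ is not ID for any $\nu>\nu_0$ and $\lambda>0$.*

*(ii) For each $\nu>3$ there is $\alpha_0<1$ such that $G_{\alpha,\lambda,\nu}$ is not ID for any $\alpha\in(\alpha_0,1)$ and $\lambda>0$.*

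Proof. (i) Suppose that infinite divisibility holds along a sequence $\nu\to\infty$. By Theorem 3.1 it then holds for all $\lambda$, so $-L_\nu'/L_\nu$ is CM on $(0,\infty)$. For $\sigma>0$, put
$$\Lambda_\nu(\sigma)=\frac1\nu\log\int_0^\infty u^\nu e^{-\nu\sigma u}f(\nu^{-1/\rho}u)\,du .$$
This differs from $\nu^{-1}\log L_\nu(\nu^{1/\alpha}\sigma)$ by a constant, so $-\Lambda_\nu'$ is CM.

By (3), $\nu^{-1}\log f(\nu^{-1/\rho}u)\to-\delta u^{-\rho}$ locally uniformly in $u>0$. Since $f$ is bounded, very small and very large $u$ are negligible, and Laplace's method gives
$$\Lambda_\nu(\sigma)\to\Lambda(\sigma)=\max_{u>0}\big(\log u-\sigma u-\delta u^{-\rho}\big).$$
The maximizer $u(\sigma)$ is unique, and $\Lambda'(\sigma)=-u(\sigma)$. The functions $\Lambda_\nu$ are convex, so their derivatives converge too. Hence $u(\sigma)$ is CM, and $V(\sigma)=\sigma u(\sigma)$ extends holomorphically to $\operatorname{Re}\sigma>0$.

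For $\sigma>0$, the first-order condition reads
$$(V-1)V^\rho=\delta\rho\,\sigma^\rho .$$
Let $\Psi$ be the local inverse of $V\mapsto(V-1)V^\rho$ with $\Psi(0)=1$. By the identity theorem, $V(\sigma)=\Psi(\delta\rho\sigma^\rho)$ for all small $\sigma$ in the half-plane.

Since $\alpha>2/3$, we have $\rho>2$, so the ray $\arg\sigma=\pi/\rho$ lies in the half-plane. Thus $W(r)=V(re^{i\pi/\rho})$ is analytic for all $r>0$. For small $r$, it is the solution in $(W_*,1)$ of
$$(1-W)W^\rho=\delta\rho\,r^\rho, \tag{15}$$
where $W_*=\rho/(1+\rho)$ maximizes the left side. That solution is analytic until it reaches $W_*$ at some finite $r_*$, so it agrees with $W$ on $(0,r_*]$. Differentiating (15) from the left at $r_*$ gives $0=\delta\rho^2r_*^{\rho-1}$, a contradiction.

(ii) Fix $\mu=\nu-1>2$ and let $\alpha\to1$, so that $\rho\to\infty$. Put $q=\mathbb E[Y^\mu]^{1/\mu}$ and $\tilde Y=Y/q$. Since $q^2\ge\operatorname{Var}Y$, (6) gives $\mathbb E[\tilde Y]\le\sqrt{\nu/\rho}\to0$. As $\mathbb E[\tilde Y^\mu]=1$, Hölder's inequality gives $\mathbb E[\tilde Y^{\mu-1}]\le\mathbb E[\tilde Y]^{1/(\mu-1)}\to0$.

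For $w$ in a compact subset of the right half-plane and $y\ge0$,
$$|(w+y)^\mu-w^\mu-y^\mu|\le C(y+y^{\mu-1}),$$
as one sees by treating $y\le1$ and $y>1$ separately. Hence $q^{-\mu}M(qw)\to w^\mu+1$ locally uniformly. The limit vanishes at $e^{i\pi/\mu}$. By Hurwitz's theorem, $M$ has a zero whose argument tends to $\pi/\mu<\pi/2$. For $\alpha$ close to $1$ this argument is below $\alpha\pi/2$. By (7), $L_\nu$ then has a zero in $\operatorname{Re}s>0$, and Theorem 3.1 applies. □

## 5 SELF-DECOMPOSABILITY OF GTS DISTRIBUTION

Proposition 2.1 gives self-decomposability when $\alpha\le1/2$ or $\nu\le1$. In all other ID cases it depends on the tilting parameter.

**Theorem 5.1.** *Let $\alpha>1/2$ and $\nu>1$, and suppose that $G_{\alpha,\lambda,\nu}$ is ID. With $k$ as in (12), put*
$$\lambda_c=\lambda_c(\alpha,\nu)=\sup_{x>0}\frac{k'(x)}{k(x)} .$$
*Then $0<\lambda_c<\infty$, and $G_{\alpha,\lambda,\nu}$ is SD if and only if $\lambda\ge\lambda_c$. It is not a GGC for any $\lambda>0$.*

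Proof. The function $\kappa$ is a $C^1$ function of $x^\alpha\in[0,\infty)$, because $E_\alpha'$ is bounded on the negative axis and $\eta$ has a finite first moment. By (F1), self-decomposability means that $(e^{-\lambda x}k)'\le0$, that is, $\lambda\ge\lambda_c$.

Near $0$ we have $\kappa'(x)=O(x^{\alpha-1})$, so $k'(x)\to-\infty$. On $[1,\infty)$, $k'$ is bounded by Lemma 3.3, where (11) handles the integral against $\eta$. Since $k\ge(1-\alpha)(1+\beta)$, we get $\lambda_c<\infty$.

Suppose that $\lambda_c\le0$, so that $k$ is nonincreasing. Put $t=s^\alpha$ and $N(t)=s^{\nu-\alpha}L_\nu(s)=\alpha^\nu e^{-t}M(t)$. By (13),
$$\nu-\alpha-\frac{\alpha tN'(t)}{N(t)}=\int_0^\infty e^{-u}k(u/s)\,du .$$
The right side is nondecreasing in $s$. The left side tends to $\nu-\alpha$ as $s\to0$, because $tM'(t)=O(t^{\min(\mu,1)})$. Therefore $N'\le0$ on $(0,\infty)$. We show that this is false.

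If $1<\nu\le2\alpha$, then
$$M'(0+)=\mu\,\mathbb E[Y^{\nu-2}]=\frac{\mu}{\Gamma(2-\nu)}\int_0^\infty y^{1-\nu}\chi(y)^{-\nu}dy=\infty,$$
since the integrand is of order $y^{1-\nu/\alpha}$ at infinity. So $N'>0$ near $0$.

If $\nu>2\alpha$, write $f(x)=c_1x^{-1-\alpha}+x^{-1-2\alpha}\psi(x)$. By (3), $\psi$ is bounded and tends to $c_2$ at infinity, and $c_2>0$ because $\alpha>1/2$. Then
$$N(t)=c_1\Gamma(\nu-\alpha)+t\int_0^\infty u^{\nu-2\alpha-1}e^{-u}\psi(u/s)\,du=N(0)+\big(c_2\Gamma(\nu-2\alpha)+o(1)\big)t ,$$
which exceeds $N(0)$ for small $t$. Hence $\lambda_c>0$.

Finally, if $G_{\alpha,\lambda,\nu}$ were a GGC, then $e^{-\lambda x}k(x)=\int e^{-ux}U(du)$ for a positive measure $U$. As $k$ is bounded at infinity, $U$ would be carried by $[\lambda,\infty)$. Then $k$ would be nonincreasing, which we have excluded. □

## 6 EXAMPLES AND GTS-DRIVEN PROCESSES

For a positive integer $\nu$, the Erlang tilted case of Favaro et al. [2015], Theorem 3.1 is a test on the roots of a polynomial of degree $\nu-1$. The smallest integer for which it can fail is $\nu=4$. With $\varepsilon=1-\alpha$ and $u=\alpha s^\alpha$, differentiating $e^{-s^\alpha}$ four times gives
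$$L_4(s)=s^{-4}e^{-s^\alpha}\,u\,\big[u^3+6\varepsilon u^2+\varepsilon(4+7\varepsilon)u+\varepsilon(1+\varepsilon)(2+\varepsilon)\big].$$
For $\alpha>1/2$, the cubic has exactly one real root $-r$, by Lemma 3.2. Its other roots have real part $(r-6\varepsilon)/2$ and squared modulus $\varepsilon(1+\varepsilon)(2+\varepsilon)/r$. Call their arguments $\pm\vartheta$. The law is ID exactly when $\cos\vartheta\le\cos(\alpha\pi/2)$. In Table 1, $r$ is bracketed by a sign change of the cubic.

Table 1. Infinite Divisibility of $G_{\alpha,\lambda,4}$ for Any $\lambda>0$

| $\alpha$ | $r$ | $\cos\vartheta$ | $\cos(\alpha\pi/2)$ | ID |
|---|---|---|---|---|
| 0.94 | $(0.437,\,0.438)$ | $<0.072$ | $>0.094$ | yes |
| 0.95 | $(0.409,\,0.410)$ | $>0.106$ | $<0.079$ | no |

By the standard correspondences [Sato 1999, Sections 7 and 17], Theorem 3.1 identifies the parameters for which a GTS subordinator exists. Proposition 2.1 and Theorem 5.1 identify those for which a stationary OU process with GTS marginal exists.

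In the setting of Proposition 3.1, the Lévy density also yields a sampler for the subordinator at any time $T>0$. By (10) and (12), as $x\to0$,
$$\kappa(x)=\nu(1-\alpha)+\Big(\frac{\alpha\mu\,\mathbb E[Y]}{\Gamma(1+\alpha)}+o(1)\Big)x^\alpha .$$
Since $\kappa$ is bounded above and bounded away from $0$, there are constants $c_0,C_0>0$, depending on $(\alpha,\nu)$, such that
$$0\le\kappa(x)-\nu(1-\alpha)e^{-c_0x}\le C_0x^\alpha,\qquad x>0. \tag{16}$$
Below, $\Gamma(a,b)$ is the gamma law with shape $a$ and rate $b$.

**ALGORITHM 6.1:** GTS Subordinator at Time $T$ (ID case, $\alpha>1/2$, $\nu>1$)

1. **sample** an ETS variable $Z_1$ with Laplace transform $e^{T[\lambda^\alpha-(\lambda+s)^\alpha]}$, for example by Qu et al. [2021]
2. **sample** $Z_2\sim\Gamma(T\nu(1-\alpha),\lambda+c_0)$ and $n\sim\text{Poisson}(TC_0\Gamma(\alpha)\lambda^{-\alpha})$; **set** $Z_3=0$
3. **repeat** $n$ times: **sample** $X\sim\Gamma(\alpha,\lambda)$ and $U\sim\mathcal U[0,1]$; **if** $UC_0X^\alpha\le\kappa(X)-\nu(1-\alpha)e^{-c_0X}$, add $X$ to $Z_3$
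4. **return** $Z_1+Z_2+Z_3$

Proof. The three summands are independent and have no drift. By (16) and Poisson thinning, their Lévy densities are $Te^{-\lambda x}/x$ multiplied, respectively, by
$$\frac{\alpha x^{-\alpha}}{\Gamma(1-\alpha)},\qquad \nu(1-\alpha)e^{-c_0x},\qquad \kappa(x)-\nu(1-\alpha)e^{-c_0x}.$$
These three functions add up to $k(x)$. □

*Remark 6.1.* The scheme is exact given $c_0$, $C_0$ and evaluations of $\kappa$. For integer $\nu$, $\kappa$ is a finite sum of Mittag-Leffler functions. We do not claim that the cost is uniformly bounded over the parameters.

## 7 CONCLUSION

The conjecture of Barndorff-Nielsen and Shephard holds for all $\nu$ and $\lambda$ exactly when $\alpha\le1/2$. Its infinite divisibility part holds for all $\nu$ exactly when $\alpha\le2/3$. Beyond that index, the zeros of the Laplace transform decide infinite divisibility for every choice of parameters. One question remains open. For fixed $\alpha>2/3$, the set of $\nu$ giving an ID law contains $(-\infty,1+2/\alpha]$ and is bounded above, but we have not shown that it is an interval.
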